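# From compositional symbolic models back to dissipativity: the $\ell_p$ exponent of switching diffusive networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when dissipativity can certify a diffusively coupled network for every number $N$ of subsystems, and how large the symbolic models of such a network must be. The subsystems are identical, continuously differentiable, globally Lipschitz and controllable. External inputs act at their coupling ports, and the graph may change at every step. The first part of the paper proves a converse theorem: the networks of all sizes are incrementally exponentially stable with a common rate if and only if the subsystem has a compositional storage function of some degree $p\in(1,\infty)$. No bound on the growth of the overshoot with $N$ is assumed. The admissible degrees form an interval, which need not contain $2$. The second part shows that its upper endpoint $p^*$ determines the cost of abstraction. For such subsystems, if they are observable and have dimension $n$, the logarithm of the size of the smallest symbolic model grows like $(n/p^*)N\log N$, in the limit of fine precision and large operating range. This holds among all finite models driven by the same inputs as the network, and a composition of local grids attains it.

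## I. Introduction

A symbolic model replaces a control system by a finite automaton with nearly the same behavior, so that logical specifications can be handled algorithmically [2]. For a large network, one would like to build such a model for each subsystem and then connect the pieces.

Two methods justify this procedure. One uses small-gain conditions [3]–[6]. The other uses dissipativity [7], [8]. It was brought to finite abstractions by Swikir, Girard and Zamani [1], and later to switched subsystems [9]. The central example of [1] is a diffusive network with coupling matrix $e^{-L\tau}-I$, where $L$ is a graph Laplacian. One quadratic storage function handles every graph, every choice of weights and every network size. These conditions are only sufficient, however, and the error bound of [1] grows with the number of subsystems. Two questions remain. Which subsystems can be composed over all graphs? How much of the growth is unavoidable?

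We answer both questions for networks of identical subsystems that are $C^1$, globally Lipschitz and controllable. As in the example of [1], an external input is added to the coupling signal. We allow the graph to switch. This is natural for a converse theorem, because a memoryless certificate that is valid for all graphs remains valid under switching. The results are as follows.

1. If the networks of all sizes are incrementally stable with a common exponential rate, then a compositional storage function of some degree $p$ exists, and conversely (Theorems 1 and 2). For balanced directed graphs, the test reduces to incremental stability and an $\ell_p$ gain bound for one subsystem (Theorem 3).
2. The degree cannot be prescribed. For every $p_0\in(1,\infty)$ there are subsystems whose admissible degrees all lie as close to $p_0$ as we wish (Section V).
3. The upper endpoint $p^*$ of the admissible degrees determines the growth exponent of the smallest symbolic model of a network of observable subsystems. A grid construction of the kind used in [1] attains this exponent, and no monolithic model improves on it (Theorems 4 and 5).

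Earlier converse results include the exactness of scaled small-gain tests [10], [11], converse theorems for integral quadratic constraints [12], and the tightness of a scale-free test for linear power networks [13]. There the norm or multiplier is specified in advance, and the destabilizing system is drawn from a class defined by it. Here the network contains only copies of the given subsystem, and the norm is part of the conclusion. Weighted $L^p$ norms give sufficient conditions against diffusion-induced instability in [14]. Rate–distortion lower bounds for abstractions of a single system appear in [15]. Our proofs borrow from Aubrun and Nechita [16] the idea that symmetry and tensor products single out the $\ell_p$ norms. They also use classical interpolation theorems [17], [18].

## II. Notation and Preliminaries

### A. Notation

We write $[i;j]$ for an interval of integers. The norm $\|\cdot\|_p$ is the $\ell_p$ norm over all scalar coordinates, or the induced matrix norm. The indicator vector of a set $E$ is $1_E$, and $J_k$ is the $k\times k$ matrix with all entries $1/k$. The difference between the signals of two trajectories is denoted by $\Delta$. The letter $c$ denotes positive constants that may change from line to line and never depend on the network size.

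We use two classical facts.

**Lemma 1.** Let $H$ be a real matrix.

(a) (Riesz–Thorin [17].) If $p_0,p_1\in[1,\infty]$, $\theta\in[0,1]$ and $1/p=(1-\theta)/p_0+\theta/p_1$, then $\|H\|_p\le2\|H\|_{p_0}^{1-\theta}\|H\|_{p_1}^{\theta}$.

(b) (Marcinkiewicz–Stein–Weiss [17], [18].) Let $0<s_0<s<s_1<1$. Suppose that
$$|1_F^TH1_E|\le b\,|E|^{s_j}|F|^{1-s_j},\qquad j=0,1,$$
for all index sets $E,F$. Then $\|H\|_{1/s}\le cb$, where $c$ depends only on $s_0,s,s_1$.

### B. Discrete-time control systems and networks

**Definition 1.** A subsystem $\Sigma$ is given by
$$x(k+1)=f(x(k),u(k),w(k)),\qquad y(k)=h(x(k)),$$
with state $x\in\mathbb R^n$, external input $u\in\mathbb R^q$, and internal input and output $w,y\in\mathbb R^m$. Throughout the paper we assume that:

- $f$ and $h$ are $C^1$ and globally Lipschitz, with $f(0,0,0)=0$ and $h(0)=0$;
- every state can be reached from $0$, and steered to $0$, by finite sequences of inputs $(u,w)$.

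Each of the $m$ coordinate pairs of $(w,y)$ is called a *port*. A passivating feedback, as used in [1], is regarded as part of $f$.

**Definition 2.** A *coupling class* is a set $\mathcal M$ of real square matrices, with constants $R,a>0$, such that:

- $\mathcal M$ is closed under direct sums and under conjugation by permutation matrices;
- $\|M\|_1\le R$ and $\|M\|_\infty\le R$ for all $M\in\mathcal M$;
- $a(J_k-I)\in\mathcal M$ for all $k\ge1$.

Taking $k=1$ shows that $\mathcal M$ contains all zero matrices. Schur's test gives $\|M\|_p\le R$ for every $p$.

Three examples are:

- the matrices $e^{-L}-I$, with $L$ the Laplacian of any undirected graph with nonnegative weights, as in [1];
- the matrices $-L$ for undirected graphs of weighted degree at most one;
- the class $\mathcal M_b$ of matrices $P-I$ with $P$ doubly stochastic, that is, the negative Laplacians of balanced directed graphs of weighted degree at most one.

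As in [1], the vertices of the graph are the scalar ports.

**Definition 3.** The network of $N$ copies of $\Sigma$ is
$$x_i(k+1)=f(x_i(k),u_i(k),w_i(k)),\qquad w(k)=M(k)y(k)+v(k),\tag{1}$$
where $M(k)\in\mathcal M$ has size $mN$ and $v$ is an external input. A sequence $(M(k),u(k),v(k))$ is called an *environment*. A subsystem is *isolated* at time $k$ if its rows and columns of $M(k)$ vanish.

**Remark 1.** Any $N$ trajectories of $\Sigma$, together with any sequence $M(k)$, form a trajectory of (1): take $v=w-My$. If these trajectories are bounded, then $\|v\|_\infty$ is bounded independently of $N$. Moreover, each finite trajectory of $\Sigma$ extends to one that is defined for all $k\in\mathbb Z$ and rests at $0$ outside a finite interval. We can therefore schedule any finite trajectory of a subsystem to start at any time.

The linearization of (1) along a trajectory is
$$\xi(k+1)=(A_k+D_kM(k)C_k)\xi(k).$$
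Here $A_k,D_k,C_k$ are block diagonal, with blocks $\partial_xf$, $\partial_wf$ and $\partial_xh$. Let $\Phi(t,k)$ be its transition matrix. We fix $K\ge1$ such that, for all $N$ and $p$, the one-step map of (1) is $K$-Lipschitz in each of $x,u,v$ for the norm $\|\cdot\|_p$, and the map $x\mapsto y$ is also $K$-Lipschitz.

### C. Decay rates and storage functions

**Definition 4.** Let $\beta_N(t,p)$ be the supremum, over environments, of the Lipschitz constant of $x(0)\mapsto x(t)$ in $\|\cdot\|_p$. Equivalently, it is the supremum of $\|\Phi(t,0)\|_p$ over trajectories. Set
$$\rho_N=\lim_{t\to\infty}\beta_N(t,p)^{1/t},\qquad \rho=\sup_{N\ge1}\rho_N,\qquad r(p)=\lim_{t\to\infty}\Big(\sup_{N\ge1}\beta_N(t,p)\Big)^{1/t}.$$
Let $\rho_0$ be the corresponding rate for one isolated subsystem.

The limits exist by submultiplicativity, and $\rho_N$ does not depend on $p$. We have
$$\rho_0\le\rho\le r(p)\le K.$$
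The condition $\rho<1$ asks for a common decay rate and allows any dependence of the overshoot on $N$. The condition $r(p)<1$ also asks for an overshoot in $\|\cdot\|_p$ that is independent of $N$.

By Lemma 1(a), $r$ is a log-convex function of $1/p$. Hence
$$\mathcal P=\{p\in[1,\infty]:r(p)<1\}$$
is a relatively open interval. If it is nonempty, we put $p^*=\sup\mathcal P$.

**Definition 5.** Let $1\le p<\infty$ and $\mathbb D=\{h(x)-h(x'):x,x'\in\mathbb R^n\}$. The subsystem is *$p$-dissipative for $\mathcal M$* if there are $\kappa\in(0,1)$, a storage function $\mathcal G:\mathbb R^n\times\mathbb R^n\to\mathbb R_{\ge0}$, and a supply rate $\chi:\mathbb R^m\times\mathbb D\to\mathbb R$ with the following properties.

(D1) $\mathcal G^{1/p}$ is Lipschitz, $\mathcal G(x,x)=0$, and $\mathcal G(x,x')\ge\|x-x'\|_p^p$.

(D2) For all $x,x',u,w,w'$,
$$\mathcal G(f(x,u,w),f(x',u,w'))\le\kappa^p\mathcal G(x,x')+\chi(w-w',h(x)-h(x')).$$

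(D3) For all $N$, all $M\in\mathcal M$ of size $mN$, and all $\psi\in\mathbb D^N$,
$$\sum_{i=1}^N\chi((M\psi)_i,\psi_i)\le0.$$

For $p=2$ and quadratic $\chi$, (D2) is the incremental passivity inequality of [1], and (D3) corresponds to its compositional matrix inequality with equal weights.

## III. Compositionality Result

We first characterize dissipativity of a given degree. We then show that a common decay rate forces some degree to be admissible.

### A. Storage functions of a given degree

**Theorem 1.** Let $1\le p<\infty$. Then $\Sigma$ is $p$-dissipative for $\mathcal M$ if and only if $r(p)<1$.

*Proof.* Suppose (D1)–(D3) hold, and put
$$W(x,x')=\Big(\sum_i\mathcal G(x_i,x_i')\Big)^{1/p}.\tag{2}$$
Along two trajectories with the same environment, $W$ contracts by the factor $\kappa$ at each step. Since $\|x-x'\|_p\le W\le c\|x-x'\|_p$, we get $r(p)\le\kappa$.

Conversely, let $r(p)<\bar\kappa<1$. Consider two trajectories with the same environment, and allow their states to jump after each step. Suppose that at each step the $p$-th powers of the norms of all jumps sum to at most $b$. Removing the jumps one at a time and summing a geometric series gives
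$$\|\Delta x(t)\|_p\le c\bar\kappa^t\|\Delta x(0)\|_p+(Cb)^{1/p},\tag{3}$$
with $C>1$ independent of $N$ and $t$.

For a pair $z=(x,x')\in\mathbb R^{2n}$, write $e(z)=\|x-x'\|_p^p$. A *move* $\tau$ consists of pairs $z_1,\dots,z_N$, one value $(M,u,v)$ of the environment, and arbitrary target pairs $\tilde z_1,\dots,\tilde z_N$. Let $z_i^+$ be the successors under (1). Define
$$d(\tau)=\sum_i\|\tilde z_i-z_i^+\|_p^p,\qquad \Theta_\tau(V)=\sum_i\big(V(z_i)-e(z_i)-V(\tilde z_i)\big)+Cd(\tau).$$
Let $\mathcal V$ be the set of all functions $V$ on $\mathbb R^{2n}$ with $0\le V\le Ce$. It is convex, and compact for pointwise convergence.

*Step 1: for each move, some $V\in\mathcal V$ has $\Theta_\tau(V)\ge0$.* Match as many of the $z_i$ as possible, one to one, with equal targets $\tilde z_j$. Let $I$ be the set of unmatched indices $i$. Put $V(z)=Ce(z)$ if $z$ occurs more often among the $z_i$ than among the targets, and $V(z)=0$ otherwise. Then
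$$\Theta_\tau(V)=Cb-\sum_ie(z_i),\qquad b=d(\tau)+\sum_{i\in I}e(z_i).$$

We repeat the move $t$ times in a network of $N+t|I|$ subsystems. After each step, the active subsystems jump to their targets. Those with matched targets take over the corresponding roles, and the others are isolated from then on. Each role $i\in I$ is filled by a fresh subsystem. By Remark 1, this subsystem can be kept isolated until it arrives at $(x_i,x_i)$ at the required time, and it then jumps to $z_i=(x_i,x_i')$. All coupling matrices used belong to $\mathcal M$.

The jumps cost $b$ per step. The quantity $\|\Delta x\|_p^p$ equals $\sum_ie(z_i)$ at time $0$ and is at least that large at time $t$. Letting $t\to\infty$ in (3) gives $\sum_ie(z_i)\le Cb$, as required.

*Step 2: one function serves all moves.* Take finitely many moves $\tau_j$. A disjoint union of moves is a move, and $\Theta$ is additive over such unions. Step 1 therefore gives
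$$\max_{V\in\mathcal V}\sum_j\lambda_j\Theta_{\tau_j}(V)\ge0$$
for nonnegative integers $\lambda_j$. By scaling and continuity, this holds for all $\lambda_j\ge0$. Each $\Theta_{\tau_j}$ is affine and involves finitely many values of $V$. The minimax theorem thus yields one $V$ with $\Theta_{\tau_j}(V)\ge0$ for all $j$. By compactness, one $V\in\mathcal V$ has $\Theta_\tau(V)\ge0$ for every move.

A move with one isolated subsystem and $d(\tau)=0$ shows that $V\ge e$. With $\kappa_1^p=1-1/C$, every move satisfies
$$\sum_iV(\tilde z_i)\le\kappa_1^p\sum_iV(z_i)+Cd(\tau).\tag{4}$$

*Step 3: regularization.* Choose $\Gamma\ge1$ with $\kappa_1^p\Gamma\ge CK^p$, and define
$$\mathcal G(z)=3^{p-1}\inf_{\zeta\in\mathbb R^{2n}}\big(V(\zeta)+\Gamma\|z-\zeta\|_p^p\big).$$
Then $e\le\mathcal G\le3^{p-1}V$. Also, $\mathcal G^{1/p}$ is an infimum of functions with a common Lipschitz constant. This proves (D1).

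Apply (4) to a move that starts from arbitrary pairs $\zeta_i$ and has targets $z_i^+$, with the same environment. Its cost is at most $K^p\sum_i\|z_i-\zeta_i\|_p^p$. Taking the infimum over the $\zeta_i$ gives
$$\sum_i\mathcal G(z_i^+)\le\kappa_1^p\sum_i\mathcal G(z_i).\tag{5}$$

*Step 4: the supply rate.* Fix $\kappa\in(\kappa_1,1)$. Let $\chi(\omega,\psi)$ be the supremum of
$$\mathcal G(f(x,u,w),f(x',u,w'))-\kappa^p\mathcal G(x,x')$$
subject to $w-w'=\omega$ and $h(x)-h(x')=\psi$. By (D1), and (5) for an isolated subsystem, the first term is at most $(\kappa_1\mathcal G(x,x')^{1/p}+c\|\omega\|_p)^p$. Hence $\chi$ is finite, and (D2) holds by construction.

To verify (D3), choose arguments $(x_i,x_i',u_i,w_i,w_i')$ admissible for $\chi((M\psi)_i,\psi_i)$, and put $v=w-My$. Then also $w'=My'+v$, so (5) applies. Taking the supremum separately for each $i$ gives (D3). ∎

### B. Existence of a degree

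A network can trade the amplitude of a perturbation against the number of ports that carry it. The next definition records this trade.

**Definition 6.** An *amplifier* of duration $t\ge1$ is a network trajectory on $[0;t]$, together with nonempty sets of ports $E$ and $F$. Add $\delta1_E$ to $v(0)$, and let $\varphi(\delta)$ be the resulting change in the mean of $y(t)$ over $F$. The *gain* and the *ratio* of the amplifier are
$$g=\varphi'(0),\qquad \mu=|F|/|E|.$$

With $H=C_t\Phi(t,1)D_0$, Hölder's inequality gives, for $s\in[0,1]$,
$$|g|\mu^s=\frac{|1_F^TH1_E|}{|E|^s|F|^{1-s}}\le\|H\|_{1/s}\le K^{t+1}.\tag{6}$$

We use two operations on amplifiers.

*Replication.* A disjoint union of copies has the same $\varphi$, $t$ and $\mu$, with proportionally larger sets $E$ and $F$.

*Cascade.* Place two amplifiers on disjoint subsystems. Schedule the first on $[0;t_1]$ and the second on $[t_1;t_1+t_2]$, and isolate subsystems outside their scheduled intervals. At time $t_1$, use the coupling $a(J-I)$ on $F_1\cup E_2$ and zero elsewhere. We call this *linking* $F_1$ to $E_2$. The state of the second amplifier is still unperturbed at that time. It therefore receives exactly the perturbation $\delta'1_{E_2}$, where
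$$\delta'=\frac{a|F_1|}{|F_1|+|E_2|}\,\varphi_1(\delta).\tag{7}$$
After replication we can arrange $|F_1|=|E_2|$. The cascade then has gain $(a/2)g_1g_2$, ratio $\mu_1\mu_2$ and duration $t_1+t_2$.

**Lemma 2.** Let $s\in[0,1]$ and $\rho_0<\kappa\le K$. Suppose that $|g|\mu^s\kappa^{-t}$ is bounded over all amplifiers. Then, for every $\theta\in(0,1)$,
$$r(1/s')\le\kappa^{1-\theta}K^\theta\qquad\text{whenever }(1-\theta)s<s'<(1-\theta)s+\theta.$$

*Proof.* Put $\kappa_1=\kappa^{1-\theta}K^\theta$. Take a weighted geometric mean of the assumed bound and (6). This gives $|g|\mu^{s''}\le c\kappa_1^t$ for all amplifiers and all $s''\in[(1-\theta)s,(1-\theta)s+\theta]$. The sets $E,F$ are arbitrary, so Lemma 1(b) yields
$$\|C_l\Phi(l,j+1)D_j\|_{1/s'}\le c\kappa_1^{l-j},\qquad l>j,$$
along every trajectory.

Let $\Phi^0$ be the transition matrix of the sequence $A_k$. It is block diagonal, so $\|\Phi^0(t,j)\|_{1/s'}\le c\kappa^{t-j}$. Expand the product defining $\Phi(t,0)$, and group its terms by their first and last coupling factors:
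$$\begin{aligned}\Phi(t,0)={}&\Phi^0(t,0)+\sum_{0\le j<t}\Phi^0(t,j+1)D_jM(j)C_j\Phi^0(j,0)\\&+\sum_{0\le j<l<t}\Phi^0(t,l+1)D_lM(l)\big[C_l\Phi(l,j+1)D_j\big]M(j)C_j\Phi^0(j,0).\end{aligned}$$
Since $\kappa\le\kappa_1$, we obtain $\|\Phi(t,0)\|_{1/s'}\le c(1+t)^2\kappa_1^t$. ∎

The amplifiers that witness a large value of $r(p)$ may use more and more subsystems as their duration grows. The next lemma combines amplifiers for different values of $p$ into one finite network that sustains growth indefinitely.

**Lemma 3.** Suppose $\rho_0<\kappa<\inf_{1<p<\infty}r(p)$. Then there are a finite network, a bounded trajectory with bounded inputs, a port set $E$, an integer $t\ge1$ and a number $\bar\delta>0$ with the following property. If $\delta_01_E$ is added to $v(0)$, there are numbers $\delta_1,\delta_2,\dots$ such that
$$|\delta_j|\le a\|\Delta y(jt)\|_\infty\qquad(j\ge1),$$
and $|\delta_j|\ge\kappa^{jt}|\delta_0|$ as long as $|\delta_0|,\dots,|\delta_{j-1}|\le\bar\delta$.

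*Proof.* To each amplifier with $g\ne0$, associate the affine function
$$\alpha(s)=\log\big(\tfrac a2|g|\mu^s\kappa^{-t}\big).$$
These functions add under cascades with $|F_1|=|E_2|$.

For each $s\in[0,1]$, some amplifier has $\alpha(s)>0$. Otherwise Lemma 2 with small $\theta$ would contradict the hypothesis. By compactness, finitely many of these functions have a positive maximum at every point of $[0,1]$. By the minimax theorem, a convex combination of them is positive at both endpoints. We may take its coefficients rational and clear the denominators. Cascading then produces a single amplifier with $\alpha(0)>0$ and $\alpha(1)>0$. For this amplifier,
$$\Lambda:=\frac{a\mu}{1+\mu}|g|\ge\frac a2\min(1,\mu)|g|>\kappa^t.\tag{8}$$

Take $\nu\ge3$ copies of it and use them cyclically. Stage $j$ runs on copy $j\bmod\nu$ during $[jt;(j+1)t]$. At the end of the stage, its set $F$ is linked to the set $E$ of the next copy. Between its stages a copy is isolated. For large $\nu$, Remark 1 allows its unperturbed trajectory to return to its starting state in time for the next use. The unperturbed trajectory and its inputs are therefore bounded.

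For $j\ge1$, let $\delta_j$ be $a\mu/(1+\mu)$ times the mean of $\Delta y(jt)$ over the set $F$ of stage $j-1$. Let $e_j$ be the norm of the state perturbation of the copy that starts stage $j$, at time $jt$. Then $e_j=0$ for $j<\nu$. That copy receives the input perturbation $\delta_j1_E$, up to an error of at most $ce_j$.

Fix $\Lambda'\in(\kappa^t,\Lambda)$ and $\kappa_0\in(\rho_0,\kappa)$. By (8) and Lipschitz continuity, there are $\bar\delta$ and $c$, independent of $\nu$, such that $|\delta_j|\le\bar\delta$ implies
$$\Lambda'|\delta_j|-ce_j\le|\delta_{j+1}|\le c(|\delta_j|+e_j).\tag{9}$$
Immediately after its outgoing link, the copy has a state perturbation of at most $c(|\delta_j|+e_j+e_{j+1})$. It is then isolated until its next stage. Thus, again with $c$ independent of $\nu$,
$$e_{j+\nu}\le c\kappa_0^{\nu t}(|\delta_j|+e_j+e_{j+1}).\tag{10}$$

Choose $\theta\in(0,1)$ with $\Lambda'-c\theta\ge\kappa^t$. We prove by induction that
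$$e_j\le\theta|\delta_j|,\qquad|\delta_{j+1}|\ge\kappa^t|\delta_j|,$$
as long as $|\delta_0|,\dots,|\delta_j|\le\bar\delta$. The first inequality implies the second by (9), and it holds for $j<\nu$. If both hold at all indices below $j+\nu$, then (9) and (10) give
$$e_{j+\nu}\le c\kappa_0^{\nu t}|\delta_j|\le c(\kappa_0/\kappa)^{\nu t}|\delta_{j+\nu}|.$$
For large $\nu$, the last coefficient is at most $\theta$. ∎

We can now prove the converse theorem.

**Theorem 2.** For every subsystem as in Definition 1 and every coupling class,
$$\rho=\inf_{1<p<\infty}r(p).\tag{11}$$
Consequently, the following statements are equivalent.

(i) There are $\kappa\in(0,1)$ and constants $C_1,C_2,\dots$ such that any two trajectories of the network (1) of size $N$ with the same environment satisfy $\|\Delta x(t)\|_\infty\le C_N\kappa^t\|\Delta x(0)\|_\infty$.

(ii) $\Sigma$ is $p$-dissipative for $\mathcal M$ for some $p\in(1,\infty)$.

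*Proof.* We know that $\rho\le\inf r(p)$. Suppose $\rho<\kappa<\inf r(p)$. Since $\rho_0\le\rho$, Lemma 3 applies and gives a network of some size $N$. For each $j$ and all sufficiently small $\delta_0\ne0$,
$$\kappa^{jt}|\delta_0|\le a\|\Delta y(jt)\|_\infty\le aK^2\beta_N(jt-1,\infty)|\delta_0|.$$
Thus $\rho_N\ge\kappa>\rho$, a contradiction. This proves (11). Statement (i) says that $\rho<1$, so the equivalence follows from Theorem 1. ∎

**Remark 2.** Statement (i) concerns each network size separately. It nevertheless implies a size-independent overshoot in some $\ell_p$ norm, and hence an overshoot of order at most $N^{1/p}$ in the infinity norm.

### C. An explicit test for balanced graphs

For the class $\mathcal M_b$, put $\tilde w=w+y$. The coupling becomes $\tilde w=P(k)y+v$, and the subsystem becomes
$$\tilde\Sigma:\quad x^+=f(x,u,\tilde w-h(x)).$$
Let $\gamma_p$ be its incremental $\ell_p$ gain. This is the least $\gamma$ such that
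$$\sum_{k=0}^t\|\Delta y(k)\|_p^p\le\gamma^p\sum_{k=0}^t\|\Delta\tilde w(k)\|_p^p$$
for all $t$ and all pairs of trajectories with the same initial state and the same $u$. We call $\tilde\Sigma$ *incrementally exponentially stable* if, for some $\kappa\in(0,1)$, all pairs of its trajectories with the same inputs satisfy $\|\Delta x(t)\|_p\le c\kappa^t\|\Delta x(0)\|_p$.

**Theorem 3.** Let $\mathcal M=\mathcal M_b$ and $1\le p<\infty$. Then $r(p)<1$ if and only if $\tilde\Sigma$ is incrementally exponentially stable and $\gamma_p<1$.

*Proof.* Assume the two conditions. In the $\ell_p$ norm over any finite time interval, each subsystem satisfies
$$\|\Delta y_i\|\le\gamma_p\|\Delta\tilde w_i\|+c\|\Delta x_i(0)\|_p,\qquad\|\Delta x_i\|\le c\|\Delta\tilde w_i\|+c\|\Delta x_i(0)\|_p.$$
Take the $\ell_p$ norm over $i$ and use $\|P(k)\|_p\le1$. This gives
$$\sum_{k\ge0}\|\Delta x(k)\|_p^p\le c\|\Delta x(0)\|_p^p.$$
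The same bound holds from every starting time. Hence $(t+1)\|\Delta x(t)\|_p^p\le c^2\|\Delta x(0)\|_p^p$, and submultiplicativity gives $r(p)<1$.

Conversely, let $r(p)<\kappa'<\kappa<1$. Exchanging the outputs of one subsystem at each step with those of a fresh, unperturbed subsystem keeps its $\Delta\tilde w$ equal to zero. The size-independent bound therefore shows that $\tilde\Sigma$ is incrementally exponentially stable.

To bound the gain, fix a trajectory of $\tilde\Sigma$. Take a solution of its linearization on $[0;t]$ with zero initial state, input $\omega$ and output $\psi$. Form the vectors
$$\bar\omega=(\kappa^{-k}\omega(k))_{k\in[0;t]},\qquad\bar\psi=(\kappa^{-k}\psi(k))_{k\in[0;t]}.$$

Given $j$ and a horizon $T$, we build a network with $j$ layers. Layer $l$ has one subsystem for each starting time $\tau\in[-t;T]$ and each entry $\theta$ of $\bar\psi^{\otimes(l-1)}\otimes\bar\omega^{\otimes(j-l)}$. This subsystem follows the fixed trajectory on $[\tau;\tau+t]$, with the linearized solution multiplied by $\theta\kappa^\tau$. It is isolated at other times.

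At time $k\in[0;T]$, the required inputs and the outputs of the active subsystems in layer $l$ are, up to order,
$$\kappa^k\bar\psi^{\otimes(l-1)}\otimes\bar\omega^{\otimes(j-l+1)}\qquad\text{and}\qquad\kappa^k\bar\psi^{\otimes l}\otimes\bar\omega^{\otimes(j-l)}.$$
A permutation can thus feed each layer from the previous one. We complete it by routing layer $j$ to fresh unperturbed subsystems, and those subsystems to layer $1$. The input of layer $1$ is supplied by a variation of $v$.

The norm of the initial variation $\xi(0)$ does not depend on $T$. Variation of constants gives
$$\kappa^T\|\bar\psi\|_p^j\le c(\kappa')^T\|\xi(0)\|_p+c\kappa^T\|\bar\omega\|_p^j,$$
with $c$ independent of $j$ and $T$. Divide by $\kappa^T$, let $T\to\infty$, and then let $j\to\infty$. We obtain $\|\bar\psi\|_p\le\|\bar\omega\|_p$. Since $\omega(t)$ does not affect $\bar\psi$,
$$\sum_{k\le t}\kappa^{-pk}\|\psi(k)\|_p^p\le\sum_{k<t}\kappa^{-pk}\|\omega(k)\|_p^p.$$
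Multiply by $\kappa^{pt}$ and sum over $t\ge0$. The result is
$$\sum_k\|\psi(k)\|_p^p\le\kappa^p\sum_k\|\omega(k)\|_p^p.$$
This holds along every trajectory. Integrating along the segment between two input sequences gives $\gamma_p\le\kappa$. ∎

## IV. Construction of Symbolic Models

We return to an arbitrary coupling class. The following definition imposes no grid or network structure on the model.

**Definition 7.** Let $0<\varepsilon\le1\le B$. A *symbolic model* of precision $\varepsilon$ and range $B$ for the network of size $N$ consists of a finite set $\hat{\mathbb X}$, an initial map $Q$, a transition map $\hat f$ and an output map $\hat h$. Its runs are
$$\hat x(0)=Q(x(0)),\qquad\hat x(k+1)=\hat f(\hat x(k),M(k),u(k),v(k)).$$
We require
$$\|x(t)-\hat h(\hat x(t))\|_\infty\le\varepsilon$$
along every trajectory of (1) whose coordinates of $x,u,v$ stay in $[-B,B]$ up to time $t$. Let $S(N,\varepsilon,B)$ be the least possible size of $\hat{\mathbb X}$, with $S=\infty$ if there is no such model.

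The compositional model is a grid construction as in [1], with the internal input also rounded. Let $[\cdot]_\eta$ denote coordinatewise rounding to $\eta\mathbb Z$. Each subsystem has the state set $\eta\mathbb Z^n\cap[-B-1,B+1]^n$, starts at $[x_i(0)]_\eta$, and evolves by
$$\hat x_i^+=\big[f(\hat x_i,[u_i]_\eta,\hat w_i)\big]_\eta,\qquad\hat w=[M\hat y+v]_\eta,\qquad\hat y_i=h(\hat x_i).\tag{12}$$
A value outside the state set is replaced by $0$. The output map $\hat h$ is the inclusion. Within the range $B$, the local input alphabets are finite as well.

**Theorem 4.** Let $p\in\mathcal P$ be finite. There is $c>0$, independent of $N,\varepsilon,B$, such that (12) with $\eta=c\varepsilon N^{-1/p}$ is a symbolic model of precision $\varepsilon$ and range $B$. Consequently, if $\rho<1$, then for all $\varepsilon$ and $B$,
$$\limsup_{N\to\infty}\frac{\log S(N,\varepsilon,B)}{N\log N}\le\frac n{p^*}.\tag{13}$$

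*Proof.* Take $\mathcal G$ from Theorem 1 and $W$ from (2). By (D1) and Minkowski's inequality, $W$ is Lipschitz in $\|\cdot\|_p$ with a constant independent of $N$.

Consider (12) first on the unbounded grid. The roundings change the successor by at most $c\eta N^{1/p}$ in $\|\cdot\|_p$, so
$$W(x^+,\hat x^+)\le\kappa W(x,\hat x)+c\eta N^{1/p}.$$
Initially $W\le c\eta N^{1/p}$. Hence $\|x-\hat x\|_\infty\le W\le c\eta N^{1/p}$ at all times, which is at most $\varepsilon$ for the stated choice of $\eta$. The model therefore stays in its box while $x$ is in range.

The model has at most $(cBN^{1/p}/\varepsilon)^{nN}$ states. If $\rho<1$, then $\mathcal P$ is nonempty by Theorem 2, and letting $p\to p^*$ gives (13). ∎

We call $\Sigma$ *observable* if, for some input sequence and some $T$, the map $x(0)\mapsto(y(0),\dots,y(T))$ has a derivative of rank $n$ at some point. The next theorem shows that (13) is then sharp.

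**Theorem 5.**

(a) Suppose that $\rho<1$ and that $\Sigma$ is observable. For every $\sigma<1/p^*$, all sufficiently small $\varepsilon$ and all sufficiently large $B$,
$$n\sigma\le\liminf_{N\to\infty}\frac{\log S(N,\varepsilon,B)}{N\log N}\le\limsup_{N\to\infty}\frac{\log S(N,\varepsilon,B)}{N\log N}\le\frac n{p^*}.$$

(b) Suppose $\rho_0<1<\rho$. Then $S(N,\varepsilon,B)=\infty$ for all sufficiently large $N$ and $B$ and all sufficiently small $\varepsilon$.

*Proof.* We begin with an observation. Let $2K\varepsilon\le1$, and let two initial states in range have the same image under $Q$. Apply an environment under which $x,u,v$ stay bounded by $B-1$ along the first trajectory. Then
$$\|\Delta x(k)\|_\infty\le2\varepsilon\qquad\text{for all }k.\tag{14}$$
Indeed, while both trajectories are in range, they are within $\varepsilon$ of the same model output. Their next states then differ by at most $2K\varepsilon\le1$, so the second trajectory stays in range.

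(a) By Theorem 4, only the first inequality needs proof, and we may assume $0<\sigma<1/p^*$.

*Step 1: an amplifier that concentrates perturbations.* Fix $p\in\mathcal P$. We have $r(1/\sigma)>1$, since otherwise log-convexity would put all of $[p,1/\sigma)$ in $\mathcal P$. Lemma 2 with $\kappa=1$ then shows that $|g|\mu^\sigma$ is unbounded over amplifiers. On the other hand, $|g|\mu^{1/p}$ is bounded, by (6) and $r(p)<1$. Since $1/p>\sigma$, some amplifier has
$$\mu<1,\qquad\tfrac a6|g|\ge\mu^{-\sigma}.$$
Fix it, and choose $\bar\delta>0$ such that $|\varphi(\delta)|\ge|g\delta|/2$ for $|\delta|\le\bar\delta$.

*Step 2: a cascade.* For large $N$, let $N_1=\lfloor N/\log N\rfloor$, and let $j$ be the largest integer with $\mu^{-j}\le N_1$. Form a cascade of $j$ stages, in which stage $l$ consists of $b_l=\lceil\mu^{l-j}\rceil$ copies of the amplifier. It uses $O(N_1)$ subsystems.

Since $b_{l+1}|E|\le2b_l|F|$, each linking factor in (7) is at least $a/3$. Let $\delta_l$ be the perturbation entering stage $l$. If all $|\delta_l|\le\bar\delta$, then
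$$|\delta_j|\ge\mu^{-\sigma(j-1)}|\delta_1|\ge(\mu^2N_1)^\sigma|\delta_1|.\tag{15}$$

Let $T$ be the observability horizon. Reserve $T+1$ such cascades, scheduled to start at times $0,\dots,T$. This fixes their initial states. The other $N_2=N-O(N_1)$ subsystems are called *sources*. They receive the input sequence from the observability assumption, followed by zero.

*Step 3: many separated initial states.* On a small cube, the observation map has a Lipschitz inverse on its image. Take a grid of spacing $N_1^{-\sigma}$ in this cube. It has $d\ge cN_1^{n\sigma}$ points.

Put $N_3=2(T+1)N_1$. Any assignment of grid points to the sources is within Hamming distance $N_3$ of at most $2^{N_2}d^{N_3}$ assignments. A greedy choice therefore gives at least
$$2^{-N_2}d^{N_2-N_3}\tag{16}$$
assignments, any two of which differ at $N_3$ or more sources.

*Step 4: the model must distinguish them.* Suppose that two of these network states have the same image under $Q$. Each source at which they differ has, when isolated, an output difference of magnitude at least $cN_1^{-\sigma}$ at some port and some time in $[0;T]$. Among these ports, $N_1$ share the same time and the same sign of the difference.

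Link these ports, at that time, to the first stage of the corresponding cascade. Keep the sources isolated otherwise, and choose $v$ from the first trajectory as in Remark 1. The first stage has $O(N_1)$ input ports, so (7) gives $|\delta_1|\ge cN_1^{-\sigma}$.

Since $\rho_0<1$, the first trajectory and its inputs are bounded independently of $N$. For large $B$ and small $\varepsilon$, (14) applies and gives $|\delta_l|\le2aK\varepsilon\le\bar\delta$ for all $l$. But (15) then gives $|\delta_j|\ge c$, with $c$ independent of $N$ and $\varepsilon$. This is impossible for small $\varepsilon$.

Thus $S$ is at least the number in (16), whose logarithm is at least $(n\sigma-o(1))N\log N$.

(b) Apply Lemma 3 with $\kappa\in(1,\rho)$. Add one source to the resulting network, and leave any further subsystems isolated at rest.

The map $h$ is not constant, since otherwise $\rho=\rho_0$. Hence some bounded set contains infinitely many source states with pairwise different values at one output port. If a finite model exists, two of the corresponding network states have the same image under $Q$.

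Link this port to $E$ at time $0$, and afterwards isolate the source with zero input. This produces some $\delta_0\ne0$. The first trajectory is bounded because $\rho_0<1$. For large $B$ and small $\varepsilon$, (14) gives $|\delta_j|\le2aK\varepsilon\le\bar\delta$ for all $j$. Lemma 3 then gives $|\delta_j|\ge\kappa^{jt}|\delta_0|\to\infty$, a contradiction. ∎

## V. Examples

### A. The network of Swikir, Girard and Zamani

Consider the example of [1] with scalar subsystems and the passivating feedback $-x_i/2$, and allow the graph to switch. Absorbing the sampling time into $L$ gives
$$x(k+1)=\big(e^{-L(k)}-\tfrac12I\big)x(k)+v(k).$$
We claim that
$$r(p)=\sup_L\big\|e^{-L}-\tfrac12I\big\|_p.$$
The upper bound is immediate. For the lower bound, put $G=e^{-L}-\frac12I$. Then $G^{\otimes j}$ is a product of $j$ factors $I\otimes\dots\otimes G\otimes\dots\otimes I$, each of which is one step of a larger network. Moreover, $\|G^{\otimes j}\|_p\ge\|G\|_p^j$.

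Since $r(2)=1/2$ and $r(\infty)\le3/2$, log-convexity gives $r(p)\le\frac32\,3^{-2/p}$ for $p\ge2$. The matrix $J_8$ is a limit of matrices $e^{-L}$, and $\|J_8-\frac12I\|_\infty=5/4$. Hence $r(p)\ge\frac54\,8^{-1/p}$. It follows that
$$5.4<p^*<9.4.$$

At fixed precision, the quadratic storage function gives $O(N^{1/2})$ states per subsystem in Theorem 4. The degree $p=5.4$ reduces this to $O(N^{0.19})$. By Theorem 5, at fine precision and large range, every model of a large network has at least $(N^{0.1})^N$ states. Thus, under switching, polynomial growth per subsystem is unavoidable for this closed loop, although its compositional condition holds for every $N$.

### B. A prescribed interval of degrees

Let $1<p_1<p_2<\infty$ and $\mathcal M=\mathcal M_b$. With $\tanh$ applied coordinatewise, consider
$$x^+=G\tanh(x+w)+u,\qquad y=x,\qquad G=\begin{bmatrix}\alpha&\alpha&0\\0&0&\beta\\0&0&\beta\end{bmatrix},$$
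where $\alpha=2^{1/p_2-1}$ and $\beta=2^{-1/p_1}$. The system $\tilde\Sigma$ forgets its initial state in one step, and
$$\gamma_p=\|G\|_p=\max\big(2^{1/p_2-1/p},\,2^{1/p-1/p_1}\big).$$
Theorem 3 gives $\mathcal P=(p_1,p_2)$.

For $p_1=3$ and $p_2=4$, all networks are incrementally stable with a common rate. Yet no size-independent exponential estimate holds in $\ell_1$, $\ell_2$ or $\ell_\infty$. The exponent $n/p^*$ in Theorem 5 equals $3/4$.

### C. Other coupling classes

No fixed degree suffices for any coupling class. Let $s_0=1/p_0\in(0,1)$, and let $\mathbf 1\in\mathbb R^d$ be the vector of ones. Consider
$$x^+=Gw+u,\qquad y=x,\qquad G=\frac1{2R}\,\mathrm{diag}\big(d^{s_0-1}\mathbf 1^T,\;d^{-s_0}\mathbf 1\big).$$
Since $\|G\|_{p_0}=1/(2R)$, we have $r(p_0)\le1/2$.

The two blocks of $G$ give amplifiers of duration one, with
$$(g,\mu)=\Big(\frac{d^{s_0}}{2R},\frac1d\Big)\qquad\text{and}\qquad(g,\mu)=\Big(\frac{d^{-s_0}}{2R},d\Big).$$
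Cascading each with itself repeatedly and using (6), we obtain
$$r(1/s)\ge\frac a{4R}\,d^{|s-s_0|}.$$
Therefore $\mathcal P$ contains $p_0$ and shrinks to $\{p_0\}$ as $d\to\infty$.

## VI. Conclusion

For switching diffusive networks of the subsystems in Definition 1, dissipativity exactly characterizes incremental exponential stability with a common rate, provided the degree of the storage function is left free. Quadratic storage functions alone do not suffice. For observable subsystems, the upper endpoint of the admissible degrees also determines the growth exponent of the smallest symbolic model, and composing local grids attains it.

The converse statements and lower bounds use switching and the external inputs at the ports. They apply after a passivating feedback has been fixed. We have not optimized over that feedback, and we have not decided whether finite models exist in the boundary case $\rho=1$.
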